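# A short proof of the optimality conditions for model order reduction in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study necessary conditions for norm-optimal model order reduction (MOR) in reproducing kernel Hilbert spaces (RKHSs). Dózsa, Angino, Krause, and Voigt showed that the error of a locally optimal model is orthogonal to certain kernel slices and their derivatives, and hence that the model is a Hermite interpolant. We prove this with a polynomial division and one first-order expansion. The proof covers all multiplicities and both scalar fields at once, needs one derivative less, and gives orthogonality to a space that can be larger. As a complement, we show that over the complex numbers the error vanishes to twice the multiplicity of each center, and that this order is sharp.

*Mathematics Subject Classification 2020:* 41A65 (primary); 41A05, 46E22 (secondary).

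*Keywords:* reproducing kernels, model order reduction, Hermite interpolation.

## 1. Introduction

In MOR, a full-order model (FOM) is replaced by a reduced-order model (ROM) with fewer parameters. When the error is measured in a Hilbert space norm, the search for the best ROM is usually nonconvex. Algorithms therefore aim at necessary conditions of optimality.

For rational functions in the Hardy space $H_2$, Meier and Luenberger [10] expressed such conditions through Hermite interpolation. Gugercin, Antoulas, and Beattie [6] gave an orthogonality form and built the iterative rational Krylov algorithm on these conditions. Matrix-valued models with higher-order poles are treated in [13].

Related problems have a long history in approximation theory. Linear combinations of points on a curve in a normed space are the $\gamma$-polynomials of Hobby and Rice [7]; see also [2, 3]. Optimal quadrature in an RKHS is a problem of this kind [5, 9].

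Recently, Dózsa, Angino, Krause, and Voigt [4, Theorems 4.3 and 4.4] extended the $H_2$ conditions to RKHSs with differentiable kernels, allowing repeated kernel centers. Our aim is a simpler proof of their result.

We rely on the classical principle that the error is normal to every curve of competing models (see [3, 11]). The earlier proofs reviewed in Section 3.2 vary the parameters separately and then solve the resulting equations for the desired conditions. We start from the test function instead. A polynomial division produces a curve of models with exactly that velocity, so nothing is left to solve.

The contributions are the following.

1. **A short proof.** Theorem 4.1 contains [4, Theorem 4.3]. Its proof uses only the definitions.
2. **The scope of the result.** We remove two restrictions from the statement. We also show that the definition of the derivative taken from [4] cannot be relaxed in the obvious ways.
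3. **The sharp interpolation order.** A second curve extends the doubled interpolation order known in $H_2$ to every complex RKHS considered here. This part is not needed for the short proof.

Section 2 formulates the problem, and Section 3 recalls a standard identity and the existing proofs. The short proof is in Section 4 and the sharp order in Section 5. Section 6 contains examples, and Section 7 concludes.

## 2. Problem statement

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $\Omega\subseteq\mathbb C$. Let $\mathcal H$ be an RKHS of functions $\Omega\to\mathbb K$, with inner product linear in the first argument. Its kernel slices $\xi_\lambda$ satisfy $F(\lambda)=\langle F,\xi_\lambda\rangle$ for all $F\in\mathcal H$. The theorems of [4] are stated for $\mathbb K=\mathbb C$, while the experiments there also use real spaces.

**Definition 2.1** (Derivatives of kernel slices). Put $D^0\xi_\lambda:=\xi_\lambda$ and

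$$
D^{i+1}\xi_\lambda:=\lim_{\mathbb K\ni h\to0}\frac{D^i\xi_{\lambda+h}-D^i\xi_\lambda}{\overline h},\tag{2.1}
$$

with convergence in norm. The kernel is *$m$-times differentiable* if these limits exist for all $\lambda\in\Omega$ and $i<m$. This presupposes that $\lambda+h\in\Omega$ for all small $h\in\mathbb K$. For a polynomial $p(x)=\sum_i c_ix^i$ over $\mathbb K$ of degree at most $m$, we write

$$
p(D)\xi_\lambda:=\sum_i c_iD^i\xi_\lambda .
$$

From now on, the kernel is $m$-times differentiable for some $m\ge1$.

**Definition 2.2** (Model space). The set $\mathfrak G^r_\xi$ consists of the functions

$$
G_r=\sum_{j=0}^{k-1}p_j(D)\xi_{\lambda_j},\qquad \deg p_j<m_j,\tag{2.2}
$$

where the *centers* $\lambda_j\in\Omega$ are distinct and the *multiplicities* satisfy $1\le m_j\le m$ and $\sum_j m_j=r$.

**Problem statement 2.3** (Norm-optimal MOR). Given $G\in\mathcal H$, find a *local minimizer*, that is, a ROM $G_r\in\mathfrak G^r_\xi$ such that $\|G-G_r\|\le\|G-F\|$ for all $F\in\mathfrak G^r_\xi$ in some norm neighborhood of $G_r$.

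**Remark 2.4.**

(a) For $\mathbb K=\mathbb C$, (2.1) is the definition of $D_{\overline\lambda}$ in [4, (3.1)]. The proof in [4] likewise moves each center in all complex directions. If the limit is only taken within $\Omega$, or is replaced by the Wirtinger derivative of a merely real-differentiable map, the theorem becomes false (Example 6.2).

(b) We count multiplicities as in [4, Theorem 4.3]. The spans in [4, Definition 4.1] contain one more derivative per center. This only adds competitors, so the theorems below hold under that convention too.

## 3. Preliminaries

### 3.1. Properties of RKHSs

The following standard identity translates orthogonality into interpolation.

**Lemma 3.1** (Reproduction of derivatives, cf. [14]). *For $F\in\mathcal H$, $\lambda\in\Omega$, and $0\le i\le m$, we have $\langle F,D^i\xi_\lambda\rangle=F^{(i)}(\lambda)$, where $F$ is differentiated with increments in $\mathbb K$.*

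*Proof.* The case $i=0$ is the reproducing property. If the claim holds for some $i<m$, then the inner product of $F$ with the quotient in (2.1) is $(F^{(i)}(\lambda+h)-F^{(i)}(\lambda))/h$. Let $h\to0$. ∎

### 3.2. Existing proofs of the optimality conditions

The only proof of the general statement that we know of is the one in [4]. It has four stages.

1. The Hilbert projection theorem handles the linear coefficients.
2. The squared error is differentiated in the real and the imaginary part of each center.
3. The first stage is used to eliminate the lower-order terms from these derivatives.
4. The remaining real equations are recombined into complex ones.

The shortest derivation we know in $H_2$ is that of Hokanson and Magruder [8, Section 2.3]. It assumes simple poles, computes four real partial derivatives per pole, combines them in pairs, and cancels the residues. Another argument for simple poles perturbs first a residue and then a pole, each with a suitable phase [1, 12]. The factor $\alpha$ in our proofs plays the role of that phase. For higher-order poles, [13] uses gradient formulas, Jordan forms, and Sylvester equations.

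## 4. Necessary conditions of norm optimality

For a model (2.2), let

$$
\begin{aligned}
V&:=\operatorname{span}\{D^i\xi_{\lambda_j}:0\le j<k,\ 0\le i<m_j\},\\
DV&:=\operatorname{span}\{D^i\xi_{\lambda_j}:0\le j<k,\ 1\le i\le m_j\}.
\end{aligned}
$$

**Theorem 4.1** (Orthogonality conditions). *Let $G\in\mathcal H$, and let $G_r$ be a local minimizer of the form (2.2) with $\deg p_j=m_j-1$ for all $j$. Then*

$$
\langle G-G_r,H\rangle=0\qquad(H\in V+DV).\tag{4.1}
$$

*Proof.* Put $\alpha:=\langle G-G_r,H\rangle$ and write $\alpha H=\sum_j u_j(D)\xi_{\lambda_j}$ with $\deg u_j\le m_j$. Since $xp_j$ has degree exactly $m_j$, division with remainder gives

$$
u_j=a_j\,xp_j+q_j,\qquad a_j\in\mathbb K,\quad\deg q_j<m_j .
$$

For small $t>0$, the points $\lambda_j+t\overline{a_j}$ are distinct and lie in $\Omega$, so

$$
F_t:=\sum_j(p_j+tq_j)(D)\,\xi_{\lambda_j+t\overline{a_j}}\in\mathfrak G^r_\xi .
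$$

By (2.1), $D^i\xi_{\lambda+t\overline a}=D^i\xi_\lambda+ta\,D^{i+1}\xi_\lambda+o(t)$ for $i<m$. Hence $F_t=G_r+t\alpha H+o(t)$ in norm, and

$$
\|G-F_t\|^2=\|G-G_r\|^2-2t|\alpha|^2+o(t).
$$

Local minimality forces $\alpha=0$. ∎

The interpolatory form follows at once.

**Theorem 4.2** (Interpolatory conditions). *Condition (4.1) is equivalent to*

$$
G^{(i)}(\lambda_j)=G_r^{(i)}(\lambda_j)\qquad(0\le j<k,\ 0\le i\le m_j).\tag{4.2}
$$

*In particular, (4.2) holds under the assumptions of Theorem 4.1.*

*Proof.* The vectors $D^i\xi_{\lambda_j}$ with $0\le i\le m_j$ span $V+DV$. Apply Lemma 3.1 to $G-G_r$. ∎

**Remark 4.3.**

(a) Theorems 4.1 and 4.2 imply [4, Theorems 4.3 and 4.4]. The condition $\deg p_j=m_j-1$ is the hypothesis made there that each leading coefficient is nonzero. Those theorems also assume $m_j<m$ and continuity of the $m$th derivative. Their conclusion concerns only the subspaces of $V$ and $DV$ obtained by deleting the generators attached to vanishing coefficients of the $p_j$.

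(b) The division takes the place of stages 1 and 3 in Section 3.2. The factor $\alpha$ removes the splitting into real and imaginary parts in stages 2 and 4. There are no separate cases for coefficients and centers, and no linear independence is assumed.

(c) The space $V+DV$ is familiar as a tangent space in the theory of $\gamma$-polynomials [3]. The curve $F_t$ realizes each of its elements explicitly, so none of that theory is needed.

(d) The proof uses only competitors with the same multiplicities, and a center with $u_j=0$ does not move. Thus, if $\Omega$ has boundary points and the limits (2.1) are taken within $\Omega$, then (4.2) still holds at every interior center.

(e) Real-valued models with simple centers on an open planar domain, such as the Gaussian kernel models in [4, Section 7.2], are covered by $\mathbb K=\mathbb R$. Here $D$ is the derivative along the real axis. The set of models with simple centers does not depend on this choice of direction. By (d), we may therefore also apply the theorem after rotating $\Omega$, so the whole gradient of $G-G_r$ vanishes at each center.

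## 5. The sharp interpolation order in the complex case

The curve $F_t$ moves each multiple center as a whole. Over $\mathbb C$, splitting the center gives further conditions. In $H_2$, the next result is known; see [13, Theorem 4.8], where the scalar case is attributed to [10]. The proof transfers the classical idea of varying the denominator of a rational function to a general RKHS.

**Theorem 5.1** (Interpolation to twice the multiplicity). *Let $\mathbb K=\mathbb C$. Under the assumptions of Theorem 4.1,*

$$
G^{(i)}(\lambda_j)=G_r^{(i)}(\lambda_j)\qquad(0\le j<k,\ 0\le i<2m_j).
$$

*Proof.* The set $\Omega$ is open, and the elements of $\mathcal H$ are holomorphic by Lemma 3.1. Fix $j$, put $n:=m_j$, and translate so that $\lambda_j=0$. Let $\Gamma$ be a circle about $0$ whose closed disk lies in $\Omega$ and contains no other center. As $\|\xi_z\|$ is bounded on $\Gamma$, the Riesz representation theorem defines a bounded conjugate-linear map $T:C(\Gamma)\to\mathcal H$ by

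$$
\langle F,T[f]\rangle=\frac1{2\pi\mathrm i}\oint_\Gamma F(z)f(z)\,\mathrm dz\qquad(F\in\mathcal H).
$$

Suppose that $f$ is rational, with no pole on $\Gamma$ and at most $n$ poles inside, counted with multiplicity. By the residue theorem and Lemma 3.1, $T[f]$ is then a model with these poles as centers and their orders as multiplicities. In particular, if $p_j=\sum_i c_ix^i$, then

$$
p_j(D)\xi_0=T[R],\qquad R(z):=\sum_{i=0}^{n-1}i!\,\overline{c_i}\,z^{-i-1},
$$

and $R$ has a pole of order exactly $n$ at $0$.

Assume that $E:=G-G_r$ vanishes at $0$ to exact order $\nu$, where $0\le\nu<2n$. Put $d:=n-1-\nu\ge-n$. Then $z^dRE$ has a simple pole at $0$, with residue $\alpha\ne0$. For small $t>0$, let

$$
R_t:=\frac{R}{1-t\overline\alpha z^d}.
$$

If $d\ge0$, the only pole of $R_t$ inside $\Gamma$ is $0$, of order $n$. If $d<0$, then $R_t=z^{|d|}R/(z^{|d|}-t\overline\alpha)$ has pole order $n-|d|$ at $0$ and at most $|d|$ further poles, all simple. In both cases, $F_t:=G_r+T[R_t-R]$ lies in $\mathfrak G^r_\xi$, after adding terms with zero coefficients if necessary.

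Uniformly on $\Gamma$, we have $R_t-R=t\overline\alpha z^dR+O(t^2)$. Moreover, $\langle E,T[\overline\alpha z^dR]\rangle=|\alpha|^2$. Hence $F_t\to G_r$ and

$$
\|G-F_t\|^2=\|E\|^2-2t|\alpha|^2+O(t^2),
$$

which contradicts local minimality. ∎

## 6. Examples

The first example shows that saving one derivative matters in an application.

**Example 6.1** (The beam kernel). Let $\mathbb K=\mathbb R$ and $\Omega=(0,1)$. Consider the Sobolev space $\{v\in H^2(0,1):v(0)=v'(0)=0\}$ with norm $\|v''\|_{L^2}$, as in [4, Section 7.4]. Taylor's formula gives $\xi_\lambda''(x)=\max\{\lambda-x,0\}$. Thus $D\xi_\lambda$ exists, and $(D\xi_\lambda)''$ is the indicator function of $(0,\lambda)$. Consequently,

$$
\|D\xi_{\lambda+h}-D\xi_\lambda\|=|h|^{1/2},
$$

so the kernel is once but not twice differentiable in norm. The requirement $1\le m_j<m$ cannot be met, whereas Theorem 4.1 applies with $m_j=m=1$.

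The second example justifies Remark 2.4(a).

**Example 6.2** (Weaker notions of derivative). Let $u:\Omega\to\mathbb C$ be nonconstant, with $|u|\le1$ and $u(\lambda_0)=1$. Let $\mathcal H$ be the complex space with orthonormal basis $\{1,u\}$, so that $\xi_\lambda=1+\overline{u(\lambda)}\,u$. For $G=u$,

$$
\min_{c\in\mathbb C}\|G-c\xi_\lambda\|^2=\frac1{1+|u(\lambda)|^2}\ge\frac12 .
$$

Hence $G_1=\frac12\xi_{\lambda_0}$ is a global minimizer for $r=1$. Its error is $E=(u-1)/2$. In each of the following cases, the kernel is smooth in the real sense and yet (4.2) fails.

(a) *A boundary center.* For the closed unit disk, $u(z)=z$, and $\lambda_0=1$, we get $E'(1)=1/2$.

(b) *Real increments with complex coefficients.* For $\Omega=\mathbb R$, $u(z)=\mathrm e^{\mathrm iz}$, and $\lambda_0=0$, we get $E'(0)=\mathrm i/2$.

(c) *Wirtinger derivatives without (2.1).* For $\Omega=\mathbb C$, $u(z)=\mathrm e^{\mathrm i\operatorname{Re}z}$, and $\lambda_0=0$, we get $\partial_zE(0)=\mathrm i/4$.

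The last example shows that centers of any multiplicity occur at local minimizers, and that the order in Theorem 5.1 cannot be increased.

**Example 6.3** (Sharpness). Let $\mathcal H=H_2(\mathbb D)$, with $\xi_\lambda(z)=(1-\overline\lambda z)^{-1}$ and $m\ge r$. For $G=z^{r-1}+\frac14z^{2r}$, the model

$$
G_r=z^{r-1}=\frac{D^{r-1}\xi_0}{(r-1)!}
$$

is a local minimizer, as we verify in Appendix A. Its center has multiplicity $r$, and the error vanishes there to order exactly $2r$.

## 7. Conclusions

In the notation $p(D)\xi_\lambda$, moving a center contributes a multiple of $xp$ to first order, and changing the coefficients contributes any polynomial of lower degree. Division with remainder therefore reaches every test function, which proves the optimality conditions of [4]. Over the complex numbers, splitting the centers raises the number of interpolation conditions from $r+k$ to $2r$, whatever the multiplicities are.

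## A. Appendix: local minimality in Example 6.3

Let $F=\sum_s f_sz^s\in\mathfrak G^r_\xi$ have centers $\mu_j$ with multiplicities $n_j$, and put

$$
Q(w):=\prod_j(w-\overline{\mu_j})^{n_j}=\sum_{l=0}^rQ_lw^l .
$$

The $s$th Taylor coefficient of $D^i\xi_\mu$ is $\partial_w^iw^s$ evaluated at $w=\overline\mu$. Since $w^sQ(w)$ vanishes to order at least $n_j$ at $\overline{\mu_j}$, we obtain $\sum_lQ_lf_{s+l}=0$ for all $s\ge0$. Thus the Hankel matrix

$$
[f_{s+l}]_{s,l=0}^r=\begin{bmatrix}A&b\\ b^\top&f_{2r}\end{bmatrix},\qquad b=[f_r,\dots,f_{2r-1}]^\top,
$$

is singular. For $F=G_r$, the block $A$ is a permutation matrix. For $F$ near $G_r$, it is therefore invertible with $\|A^{-1}\|\le2$, and

$$
|f_{2r}|=|b^\top A^{-1}b|\le2\|b\|^2\le2\|F-G_r\|^2 .
$$

It follows that

$$
\|G-F\|^2-\|G-G_r\|^2=\|F-G_r\|^2-\tfrac12\operatorname{Re}f_{2r}\ge0 .\qquad∎
$$

## List of acronyms

- **FOM:** full-order model
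- **MOR:** model order reduction
- **RKHS:** reproducing kernel Hilbert space
- **ROM:** reduced-order model
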